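\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\DLap}{\operatorname{DLap}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\HP}{\textsf{HP}}
\newcommand{\MS}{\textsf{MShuffle}}
\newcommand{\WSk}{\textsf{WSketch}}

\title{Triangle and 4-Cycle Counting in the Shuffle Model\\ with Central-Model Error and Low Communication}
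\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imola, Murakami, and Chaudhuri counted triangles under edge DP (Differential Privacy) in one round of the shuffle model, with MSE (Mean Squared Error) $O(n^3d^2)$ for $n$ users of degree at most $d$. Later algorithms either keep a factor $n^2$ in the MSE bound or use generic secure computation, whose cost per user is polynomial in $n$.

We remove the polynomial dependence on $n$ from the error and the cost at once. Our technique, \emph{mailbox shuffling}, lets a user feed her friends' data into a garbled computation without revealing who her friends are. It yields one-round algorithms with MSE $O(d^2/\epsilon^2)$ for triangles and $O(d^4/\epsilon^2)$ for 4-cycles, which is optimal even with a trusted server. Each user sends $\tO(d^2)$ and $\tO(d^3)$ bits, respectively. No shared keys or computational assumptions are needed. For budgets of $b\ll d$ bits per user, we show that the optimal MSE is $nd^4/b$ for triangles and $nd^6/b$ for 4-cycles, up to logarithmic factors at fixed $\epsilon$.
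\end{abstract}

\section{Introduction}
\label{sec:intro}
Triangle and 4-cycle counts measure how strongly a social network clusters. In a decentralized network, each user knows only her own friends, and a data collector should learn these counts without learning any single friendship. Local DP makes this expensive. On graphs with $n$ users and degrees at most $d$, every local algorithm for triangles has MSE $\Omega(nd^2)$, however many rounds it uses \cite{CP26}. A trusted server achieves $O(d^2)$. (In such comparisons we treat the privacy parameters as constants.)

Imola, Murakami, and Chaudhuri \cite{IMC22} proposed to narrow this gap with a shuffler, which hides the sender of each message. With one round and $O(n)$ messages per user, they obtained MSE $O(n^3d^2)$ for triangles and $O(n^3d^2+n^2d^6)$ for 4-cycles. Fang and Yi \cite{FY25} improved these bounds to $O(n^2d+nd^3)$ and $O(n^2d^2+nd^{4.5})$. Bitansky \textit{et al.} \cite{BEGI25} proved that shuffling can simulate any central mechanism, so central-model error is attainable in principle. However, their compiler garbles a computation on the entire graph, and the resulting cost per user is polynomial in $n$. Each of these approaches makes a user with a hundred friends pay for the size of the whole network.

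We show that this is unnecessary. Our starting point is that \emph{both endpoints of an edge know about it}. A user can therefore open a mailbox for her friends, know exactly who will write to it, and add dummy writers so that the number of writers is a public constant. We show how she can then use one writer's data as the input to a garbled formula, while the writers stay anonymous. Nobody receives a message during the protocol, and a pair of strangers costs nothing.

\smallskip
\noindent\textbf{Our Contributions.}~~Table~\ref{tab:main} compares our bounds with earlier ones.
\begin{itemize}
\item We introduce mailbox shuffling, a one-round form of oblivious transfer between a user and an anonymous friend (Section~\ref{sec:mailbox}).
\item For every \emph{two-hop pattern} with $k$ nodes, we give a one-round $(\epsilon,\delta)$-edge DP algorithm with the optimal MSE $O(d^{2k-4}/\epsilon^2)$ and $\tO(d^{k-1})$ bits per user (Theorems~\ref{thm:privacy} and~\ref{thm:main}). This is our main result. The class contains triangles, 4-cycles, and cliques. It also contains 3-hop paths and triangles sharing an edge, the two patterns proposed for future work in \cite{IMC22}.
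\item For $b\le d$, we give a simple unbiased algorithm with $O(b)$ short messages per user and MSE $\tO(nd^4/b)$ for triangles and $\tO(nd^6/b)$ for 4-cycles (Theorem~\ref{thm:sketch}). Even $b=1$ improves the dependence on $n$ in \cite{IMC22}. We prove nearly matching lower bounds for all one-round protocols (Theorem~\ref{thm:lower}).
\end{itemize}
Our results are asymptotic, and we report no experiments. Section~\ref{sub:summary} states their limitations. Proofs are in Appendices~\ref{app:mailbox}--\ref{app:few}.

\begin{table}[t]
\centering
\caption{One-round shuffle algorithms providing edge DP, for constant $\epsilon$ and $\delta$. The row for \cite{FY25} follows Table~1 of \cite{Guo25}, and its cost is the user's running time. The other costs refer to communication.}
\label{tab:main}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & MSE (triangles) & MSE (4-cycles) & Cost per user\\ \hline
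Wedge shuffling \cite{IMC22} & $O(n^3d^2)$ & $O(n^3d^2+n^2d^6)$ & $\tO(n)$\\
Fang and Yi \cite{FY25} & $O(n^2d+nd^3)$ & $O(n^2d^2+nd^{4.5})$ & $O(n)$\\
Generic compiler \cite{BEGI25} & $O(d^2)$ & $O(d^4)$ & $\poly(n)$\\ \hline
\MS{} (Theorem~\ref{thm:main}) & $O(d^2)$ & $O(d^4)$ & $\tO(d^2)$, resp.\ $\tO(d^3)$\\
\WSk{} (Theorem~\ref{thm:sketch}) & $O(nd^4/b)$ & $O(nd^6/b)$ & $O(b\log n)$, $b\le d$\\
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(nd^4/b)$ & $\Omega(nd^6/b)$ & $b\le c_0d$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}
\noindent\textbf{Non-private Subgraph Counting.}~~Communication lower bounds for triangle counting are known when the edges are divided among the players \cite{KKP18,SY26}. Our hard graphs, which attach bipartite blocks to common hub nodes, resemble those in \cite{SY26}. In our model two players see each edge. We handle this with the mix-and-match idea of Eden \textit{et al.} \cite{ELRS23}, who run each user on two inputs and recombine the outputs.

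\smallskip
\noindent\textbf{Private Subgraph Counting.}~~Local algorithms have been studied in \cite{IMC21,ELRS23,Guo25}, among others. Chen and Peng \cite{CP26} showed that the optimal error of interactive local algorithms for a connected $k$-node pattern is $\sqrt n\,d^{k-2}$, up to logarithmic factors. Like them, we hash nodes into $d$ classes to split each neighborhood into small parts. Secure computation among non-colluding servers can also exploit sparsity, as in Trinqet \cite{SR26}. Hiding a size by differentially private padding is a standard device in that area \cite{MG18,SR26}, and we use it for our mailboxes.

\smallskip
\noindent\textbf{Shuffle Model.}~~The closest works on graphs are \cite{IMC22,FY25}. Besides the bounds in Table~\ref{tab:main}, \cite{IMC22} gives a biased triangle estimator with variance $O(n^2d^4+n^{1+2\alpha}d^2)$ when at most $n^\alpha$ users have large degree.

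Our main algorithm builds on secure summation by shuffling \cite{IKOS06,BBGN20} and on additive randomized encodings \cite{HIKR23,BEGI25}. We take from Halevi \textit{et al.} \cite{HIKR23} the capped sum, its encoding by low-rank matrices, and the use of oblivious transfer to deliver the labels of a garbled computation. We follow Bitansky \textit{et al.} \cite{BEGI25} in first building a leaky encoding and then removing the leak by secret sharing. For two parties whose identities are public, oblivious transfer is already covered by \cite{BEGI25}. Our contribution is a version in which the pairing of the parties is itself the secret.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Let $G$ be a simple undirected graph on users $v_1,\dots,v_n$, and let $N_i\subseteq[n]$ be the set of indices of the friends of $v_i$. Let $\calG_d$ be the set of graphs with maximum degree at most $d$. The bound $d$ is public. By rounding up, our algorithms assume that $d$ is a power of two with $2\le d\le 2n$. Let $L_i$ consist of the $\min\{d,|N_i|\}$ smallest elements of $N_i$.

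For a fixed graph $H$, let $f^H(G)$ be the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $H$. We write $f^\triangle$ and $f^\square$ for triangles and 4-cycles.

\begin{definition}
A \emph{two-hop pattern} is a connected graph $H$ on $k\ge3$ nodes with a root $\rho$ such that every edge has an endpoint adjacent to $\rho$. The neighbors of $\rho$ are \emph{inner} nodes, and the other non-root nodes are \emph{outer} nodes.
\end{definition}
Every outer node $a$ has an inner neighbor. We fix one and call it $a^*$. Constants may depend on $H$, and $\tO$ hides factors polynomial in $\log(n/\delta)$ and $1/\epsilon$.

\subsection{Differential Privacy}
\begin{definition}
An algorithm $\mathcal M$ provides \emph{$(\epsilon,\delta)$-edge DP} if $\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta$ for every event $S$ and all graphs $G,G'$ that differ in one edge.
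\end{definition}
We assume $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The discrete Laplace distribution $\DLap(\theta)$ gives $y\in\Z$ a probability proportional to $e^{-\theta|y|}$. Its variance is at most $2/\theta^2$, and $\Pr[|Y|>t]\le2e^{-\theta t}$. Adding it independently to each coordinate of an integer vector with $\ell_1$-sensitivity $\Delta$ provides $(\theta\Delta,0)$-DP. We also use adaptive composition and group privacy \cite{DR14}.

\subsection{Shuffle Model}
We use the one-round, multi-message shuffle model \cite{CSUZZ19}. As in \cite{IMC22}, users know their indices and a public random string. User $v_i$ computes messages from these, from $N_i$, and from private coins. The data collector's \emph{view} is the multiset of all messages. Messages carry tags, so one shuffler can serve many subprotocols. We require the view to provide edge DP on \emph{all} graphs and for \emph{every} value of the public string.

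A subprotocol \emph{securely computes} a function $X$ of its inputs \emph{with error $\eta$} if, for all inputs, (i) the collector recovers $X$ with probability at least $1-\eta$, and (ii) the view is within total variation distance $\eta$ of a distribution determined by $X$ and public parameters. When subprotocols use independent coins and distinct tags, their errors add. We rely on two known results.

\begin{lemma}[Secure summation \cite{IKOS06,BBGN20}]
\label{lem:sum}
There is a constant $C_0$ with the following property. Let each of $N\ge2$ parties split an input in $\Z_q$ into $m\ge C_0(\lambda+\log q+\log N)$ shares, uniform subject to their sum, and send the shares as separate messages. This securely computes the sum of the inputs with error $2^{-\lambda}$.
\end{lemma}

\begin{lemma}[Garbling of formulas \cite{Kil88,FKN94,IK97}]
\label{lem:garble}
Let $\Phi:\{0,1\}^N\to\{0,1\}^{N'}$ have a Boolean formula of size at most $S$ for each output bit. In time $\poly(N,N',S)$ one can sample fixed-length \emph{labels} $(\Lambda_{u,0},\Lambda_{u,1})_{u\in[N]}$ such that, for every $x$, the tuple $(\Lambda_{u,x_u})_{u\in[N]}$ determines $\Phi(x)$ in polynomial time and has a distribution that depends only on $\Phi(x)$.
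\end{lemma}

\subsection{Utility Metrics}
The MSE of an estimate $\hat f$ is $\E[(\hat f-f^H(G))^2]$, where the expectation covers public and private coins. We bound the MSE and the communication for $G\in\calG_d$.

\section{Reading a Friend's Data through the Shuffler}
\label{sec:mailbox}

\subsection{Our Technical Motivation}
The number of triangles on an edge $(v_i,v_j)$ is $|N_i\cap N_j|$. The two endpoints could reveal a masked version of this number with a two-party protocol from \cite{BEGI25}. However, their messages need a common tag, and the presence of that tag exposes the edge. Running a session for every pair hides the edges but costs $\Omega(n)$ per user.

Hashing the tags into a small range makes sessions collide, and a visible collision again says something about the edges. Choosing tags at random leaves sessions with a missing participant. The collector can then play that participant with several inputs and extract the other party's data. We need a protocol in which both collisions and empty sessions are harmless.

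\subsection{Our Approach: Mailbox Shuffling}
Fix a capacity $K$ and a security parameter $\lambda$. In this section, \emph{small error} means $\poly(K,\lambda,\log n)\,2^{-\lambda}$, and \emph{small cost} means $\poly(K,\lambda,\log n)$ messages and time per party.

\smallskip
\noindent\textbf{Cells.}~~In a \emph{cell}, each party holds a weight in $\{0,\dots,K\}$. The cell \emph{shows} the minimum of $K$ and the total weight.

\begin{lemma}[Capped sum, after \cite{HIKR23}]
\label{lem:cell}
For any public number of parties between $2$ and $n+K+1$, the value shown by a cell can be securely computed with small error and small cost. All parties run the same code, which does not depend on their number.
\end{lemma}

\smallskip
\noindent\textbf{Hidden Product.}~~Suppose that exactly $K$ \emph{writers} hold bits $x_1,\dots,x_K$ and an \emph{owner} holds bits $y,z$. Our algorithm \HP{} reveals $y(x_1+\dots+x_K)+z\in\F_2$. It consists of $\lambda$ independent repetitions of the following trial.
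\begin{enumerate}
\item Each writer $i$ picks a uniform \emph{seat} in $[K^2]$ and uniform bits $x_{i,1},\dots,x_{i,\lambda}$ with sum $x_i$.
\item The owner picks uniform bits $(z_s)_{s\in[K^2]}$ with sum $z$. For each seat $s$, she picks uniform bits $z_{s,1},\dots,z_{s,\lambda}$ with sum $z_s$.
\item For each seat $s$, the parties run a count cell, a vacancy cell, and data cells indexed by $(l,a)\in[\lambda]\times\F_2$, with the following weights.
\end{enumerate}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Cell & Writer $i$ at seat $s$ & Other writers & Owner\\ \hline
count & $1$ & $0$ & $0$\\
vacancy & $K$ & $0$ & $K$ if $z_s=1$, else $0$\\
data $(l,a)$ & $0$ if $x_{i,l}=a$, else $K$ & $1$ & $0$ if $ya+z_{s,l}=1$, else $K$\\ \hline
\end{tabular}
\end{center}
At an empty seat, the $K$ writers together saturate every data cell, and the collector learns only $z_s$. At a seat with a single writer $i$, the collector learns $yx_i+z_s$. At a seat with several writers, the collector learns essentially nothing, so the mask $z_s$ is lost and the trial is void.

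\begin{theorem}
\label{thm:hp}
\HP{} securely computes $y(x_1+\dots+x_K)+z$ with small error and small cost.
\end{theorem}

\smallskip
\noindent\textbf{Reads.}~~A \emph{mailbox} has an owner and a set $W\subseteq[n]$ of at most $K$ real writers. The owner knows $W$ and simulates $K-|W|$ dummy writers with zero inputs. In a \emph{read}, each $i\in W$ holds a bit $x_i$. The owner holds a target $i^*\in W\cup\{0\}$ and strings $\Lambda_0,\Lambda_1$ of a public length. We put $x_0=0$.

\begin{theorem}
\label{thm:read}
The string $\Lambda_{x_{i^*}}$ can be securely computed with small error and small cost per bit. Here $W$ and $i^*$ count as private inputs, and writer $i$ needs to know only $i$ and $x_i$.
\end{theorem}

\section{Subgraph Counting Based on Mailbox Shuffling}
\label{sec:counting}

\subsection{Overview}
We color the users with $d$ colors and give each user one mailbox per color. A user has few friends of any one color. Hence a copy of $H$ rooted at $v_j$ has one of only $\tO(d^{k-1})$ possible addresses in the friend lists of $v_j$ and her friends. For each address, $v_j$ garbles a small formula that tests for a copy and masks the answer. Reads supply the formula's inputs. A final secure sum cancels the masks and adds the noise.

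Privacy must also hold when a mailbox overflows. Each owner therefore publishes a noisy load for each mailbox and disables the mailbox if that value is too large.

\subsection{Counting Two-Hop Patterns}
\label{sub:main}
\noindent\textbf{Algorithm.}~~For a sufficiently large constant $C$, set
\[
\lambda=C\Big\lceil\log_2\frac{n}{\epsilon\delta}\Big\rceil,\qquad \tau=\lceil4\lambda/\epsilon\rceil,\qquad K=2\tau+\lambda,\qquad \Delta=4k^2d^{k-2}.
\]
Let $q$ be the least power of two above $2n^k+4\Delta\lambda/\epsilon$. The public string is an $O(\lambda\log n)$-bit seed for a $\lambda$-wise independent uniform coloring $h:[n]\to\Z_d$.

\emph{Mailboxes.} For $c\in\Z_d$, mailbox $(j,c)$ has owner $v_j$ and real writers $W_{j,c}=\{i\in N_j:h(i)=c\}$. Since $G$ is undirected, $v_i$ knows that she writes to exactly the mailboxes $(j,h(i))$ with $j\in N_i$. Step~1 below declares each mailbox \emph{live} or \emph{dead}.

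\emph{Tables.} User $v_i$ builds a table $T_i$ with $d$ rows of $K$ entries. Row $c$ lists the $K$ smallest elements of $L_i$ with color $c$, padded with zeros if there are fewer. Let $S_i\subseteq L_i$ be the set of nonzero entries.

\emph{Tests.} A test $t$ of $v_j$ assigns an address $(c_a,p_a)\in\Z_d\times[K]$ to every node $a\ne\rho$ of $H$. Put $c_\rho=h(j)$ and $\varphi(\rho)=j$, and define the following.
\begin{itemize}
\item For inner $a$, let $\varphi(a)$ be entry $p_a$ in row $c_a$ of $T_j$.
\item For inner $a$ and each neighbor $a'$ of $a$ in $H$, let $R_{a,a'}$ be row $c_{a'}$ of $T_{\varphi(a)}$. If $\varphi(a)=0$ or mailbox $(j,c_a)$ is dead, let it be the zero row instead.
\item For outer $a$, let $\varphi(a)$ be entry $p_a$ of $R_{a^*,a}$.
\end{itemize}
The test \emph{passes} if the $k$ values of $\varphi$ are nonzero and distinct, and $\varphi(a')$ occurs in $R_{a,a'}$ for each of these pairs $(a,a')$.

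Let $\Phi$ be the function whose inputs are the rows $R_{a,a'}$ and the following data known to $v_j$: the index $j$, the values $\varphi(a)$ for inner $a$, the positions $p_a$, and two strings of $\log_2q$ bits. It outputs the second string if the test passes and the first otherwise. Each output bit has a formula of size $\poly(K,\log n)$.

Our algorithm $\MS_H$ proceeds as follows. All messages are sent simultaneously.
\begin{enumerate}
\item For each $c$, user $v_j$ draws $Z_{j,c}$ from $\tau+\DLap(\epsilon/4)$, clips it to $[0,2\tau]$, and sends $\hat\ell_{j,c}=|W_{j,c}|+Z_{j,c}$. The mailbox is live if $\hat\ell_{j,c}\le K$ and dead otherwise. She adds dummy writers until it has $\max\{K,\hat\ell_{j,c}\}$ writers.
\item For each test $t$, user $v_j$ draws a uniform $r_{j,t}\in\Z_q$ and garbles $\Phi$ afresh. She sends the labels of her own input bits, using $r_{j,t}$ and $r_{j,t}+1 \bmod q$ as the two strings.
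\item For each test and each bit of $R_{a,a'}$, mailbox $(j,c_a)$ runs a read. Each real writer $v_i$ inputs the corresponding bit of row $c_{a'}$ of $T_i$. If the mailbox is live, $v_j$ inputs the two labels of that bit and the target $\varphi(a)$. If it is dead, she uses weight $K$ in every cell of the read and sends the label for $0$ directly.
\item All users run a secure sum over $\Z_q$, in which $v_j$ inputs $-\sum_tr_{j,t}$. User $v_1$ adds $Y\sim\DLap(\epsilon/(2\Delta))$ to her input.
\item The collector decodes the output of every test and adds these outputs to the secure sum. It takes the representative in $(-q/2,q/2]$ and divides it by $|\Aut(H)|$.
\end{enumerate}
The list of reads in a mailbox depends only on public data. A writer therefore needs to know neither the targets nor whether the mailbox is live.

\smallskip
\noindent\textbf{Theoretical Properties.}~~Fix a two-hop pattern $H$ with $k$ nodes. We begin with privacy.

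\begin{theorem}
\label{thm:privacy}
For every coloring $h$, $\MS_H$ provides $(\epsilon,\delta)$-edge DP on all graphs.
\end{theorem}

Next, we bound the error and the cost.

\begin{theorem}
\label{thm:main}
For every $G\in\calG_d$, $\MS_H$ has MSE $O(d^{2k-4}/\epsilon^2)$. Each user sends $\tO(d^{k-1})$ bits and runs in time $\tO(d^{k-1})$. The collector runs in time $\tO(nd^{k-1})$.
\end{theorem}

The MSE bound contains no logarithmic factor and does not depend on $n$ or $\delta$. A standard group privacy argument shows that its order cannot be improved.

\begin{proposition}
\label{prop:central}
Let $2k\le d<n$, $2/d\le\epsilon\le1$, and $\delta\le\epsilon/20$. Every $(\epsilon,\delta)$-edge DP estimator of $f^H$, even in the central model, has MSE $\Omega(d^{2k-4}/\epsilon^2)$ on some $G\in\calG_d$.
\end{proposition}

\subsection{Sampling Tests}
When $d^2$ bits are too many, we can run a subset of the triangle tests.

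\begin{corollary}
\label{cor:sample}
For $d\le b\le d^2$, there is a one-round $(\epsilon,\delta)$-edge DP shuffle algorithm for triangles with $\tO(b)$ bits per user and MSE $O(nd^4/(b\epsilon^2))$ on $\calG_d$.
\end{corollary}

Thus, with the $\tO(n)$ communication of \cite{IMC22}, the MSE for triangles is $O(d^2/\epsilon^2)$ if $d\le\sqrt n$ and $O(d^4/\epsilon^2)$ otherwise.

\section{Triangle and 4-Cycle Counting with Few Messages}
\label{sec:few}
We now consider users who cannot afford to send even their friend lists.

\subsection{Wedge Sketching}
\noindent\textbf{Algorithm.}~~For a pair $e$ of users, let $a_e$ be its edge indicator and $w_e$ its number of common friends. As in \cite{IMC22}, we use the identities
\begin{equation}
\label{eq:wedge}
3f^\triangle(G)=\sum_ea_ew_e,\qquad 4f^\square(G)=\sum_ew_e(w_e-1).
\end{equation}
We estimate these sums from sampled wedges, using two count sketches \cite{CCF02} protected by Poisson noise \cite{GKMP20}.

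Let $b\le d$ be a power of two and $\mu=C\epsilon^{-2}\log(1/\delta)$, and assume $n\ge\mu$. Let $M$ be the power of two in $[nb/\mu,2nb/\mu)$. The public string specifies three independent hash functions on pairs, each 4-wise independent. They give a bit $\xi_e$ with mean $b/d$, a uniform bucket $g(e)\in[M]$, and a uniform sign $\sigma_e$. To \emph{put $e$ in sketch $u\in\{1,2\}$} means to send $(u,g(e),\sigma_e)$ if $\xi_e=1$ and nothing otherwise. Our algorithm \WSk{} is as follows.
\begin{enumerate}
\item For triangles, $v_i$ puts $\{i,j\}$ in sketch 1 for every $j\in L_i$ with $j>i$. She puts each pair $e\subseteq L_i$ in sketch 2 independently with probability $1/d$.

For 4-cycles, independently for each pair $e\subseteq L_i$, she puts $e$ in sketch 1, in sketch 2, or in neither, with probabilities $1/d$, $1/d$, and $1-2/d$.
\item Each user also sends a Poisson number, with mean $4M\mu/n$, of uniform messages from $\{1,2\}\times[M]\times\{\pm1\}$.
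\item Let $U_{u,m}$ be the sum of the signs received for sketch $u$ and bucket $m$, and let $X=\sum_mU_{1,m}U_{2,m}$. The collector outputs $d^2X/(3b)$ for triangles and $d^3X/(4b)$ for 4-cycles.
\end{enumerate}

\noindent\textbf{Theoretical Properties.}
\begin{theorem}
\label{thm:sketch}
\WSk{} provides $(\epsilon,\delta)$-edge DP. For $G\in\calG_d$, each user sends at most $10b$ messages of $O(\log n)$ bits in expectation. The estimates are unbiased, with MSE $O(\mu nd^4/b)$ for triangles and $O(\mu nd^6/b)$ for 4-cycles.
\end{theorem}

\subsection{Lower Bound}
The following bound holds even without privacy, and even if the collector sees who sent each message.

\begin{theorem}
\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for $d\le n$ and $1\le b\le c_0d$. Consider a one-round protocol with public coins in which, on every $G\in\calG_d$, each user sends at most $b$ bits in expectation. Its worst-case MSE on $\calG_d$ is $\Omega(nd^4/b)$ if it estimates $f^\triangle$, and $\Omega(nd^6/b)$ if it estimates $f^\square$.
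\end{theorem}

\subsection{Summary}
\label{sub:summary}
Fix $\epsilon$ and ignore logarithmic factors. With a budget of $b$ bits between $\log n$ and $c_0d$, the optimal MSE for triangles is $nd^4/b$, which is at least $nd^3$. With $d^2$ bits it is $d^2$. For 4-cycles, the corresponding values are $nd^6/b$ and, with $d^3$ bits, $d^4$. We do not determine the smallest budget that gives central-model error. It lies between $d$ and $d^2$ for triangles, and between $d$ and $d^3$ for 4-cycles.

\smallskip
\noindent\textbf{Limitations.}~~Unlike \cite{IMC22}, both algorithms need a public degree bound for accuracy. The factor hidden in the cost of \MS{} is a high power of $\log(n/\delta)/\epsilon$, so the algorithm is not practical as stated. It relies on the symmetry of the friend lists and does not provide the element DP of \cite{IMC22}, which protects a single bit of the adjacency matrix. It also assumes that no user colludes with the collector, since a colluding owner could expose her friends' tables.

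\WSk{} has none of these three drawbacks. Its privacy proof also covers a change to a single friend list. After doubling $\mu$, the same proof protects edges between honest users when up to half of the users collude with the collector.

\section{Conclusion}
One round of shuffling suffices to count triangles, 4-cycles, and all other two-hop patterns with central-model error, at a cost per user that is polynomial in the degree bound and polylogarithmic in $n$. For budgets below the degree bound, we determined the optimal error up to logarithmic factors. It remains open whether $\tO(d)$ bits give central-model error for triangles. It would also be useful to extend mailbox shuffling to longer cycles and to colluding users.

\appendix

\section{Proofs of Statements in Section~\ref{sec:mailbox}}
\label{app:mailbox}

\subsection{Proof of Lemma~\ref{lem:cell}}
Let $D=(2K-1)\lambda$. For each unit of its weight, a party adds up $2\lambda$ outer products of independent uniform vectors in $\F_2^D$. The parties then sum their matrices entry by entry with Lemma~\ref{lem:sum}, using enough shares for $n+K+1$ parties. This has error $D^22^{-\lambda}$.

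If the total weight is $w$, the sum is $AB$ for independent uniform matrices $A\in\F_2^{D\times2\lambda w}$ and $B\in\F_2^{2\lambda w\times D}$. By a union bound, a uniform matrix whose dimensions differ by at least $\lambda$ has full rank except with probability $2^{-\lambda}$.

If $w<K$, the distribution of $AB$ is determined by the shown value $w$. Since $2\lambda w\le D-\lambda$, its rank is $2\lambda w$ except with probability $2^{1-\lambda}$.

If $w\ge K$, then $2\lambda w\ge D+\lambda$. Except with probability $2^{-\lambda}$, the matrix $A$ is surjective, and then $AB$ is uniform. The kernel of a uniform square matrix has expected size less than $2$. By Markov's inequality, its rank exceeds $D-\lambda=2\lambda(K-1)$ except with probability $2^{1-\lambda}$.

In both cases the collector recovers the shown value as $\lceil\operatorname{rank}(AB)/(2\lambda)\rceil$.\qed

\subsection{Proof of Theorem~\ref{thm:hp}}
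There are $\lambda K^2(2\lambda+2)$ cells, each with $K+1$ parties. By Lemma~\ref{lem:cell}, the cost is small, and we may assume that the collector sees exactly the shown values.

Consider one trial and condition on the seat choices. The count cells show the number $n_s$ of writers at each seat. The distribution of $(n_s)_s$ does not depend on the inputs. For an empty seat, put $t_s=z_s$. Its vacancy cell reveals $t_s$, and all its data cells show $K$. For an occupied seat, let $i(s)$ be its first writer and put
\[
t_s=yx_{i(s)}+z_s,\qquad u_l=yx_{i(s),l}+z_{s,l}\quad(l\in[\lambda]).
\]
Then $\sum_lu_l=t_s$, and the vacancy cell shows $K$. Data cell $(l,a)$ shows $K-n_s$ if $u_l=1$ and every writer $i$ at the seat has $x_{i,l}=a$. Otherwise it shows $K$. Let $o_l=a$ if cell $(l,a)$ shows less than $K$, and let $o_l=\bot$ if neither of the two cells does.

\smallskip
\noindent\textbf{Correctness.}~~With probability at least $1-\binom K2/K^2>1/2$, all $n_s$ are at most $1$, and the collector can see this. In that case, at each occupied seat, $u_l=1$ exactly when $o_l\ne\bot$. The collector thus obtains every $t_s$, and $\sum_st_s=y\sum_ix_i+z$. All $\lambda$ trials fail with probability at most $2^{-\lambda}$.

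\smallskip
\noindent\textbf{One Seat.}~~Condition also on $(z_s)_s$, which makes the seats independent. Consider a seat with $m\ge1$ writers. The string $(u_l)_l$ and the $m$ strings $(x_{i,l})_l$ are independent, and each is uniform subject to its parity. Write $\pi=(t_s,(x_i)_i)\in\F_2^{m+1}$ for these parities, and $\omega_l=(u_l,(x_{i,l})_i)$. Relative to the uniform distribution, $(\omega_l)_l$ has density $\sum_\chi\chi(\pi)\prod_l\chi(\omega_l)$, where $\chi$ ranges over the characters of $\F_2^{m+1}$. Since $o_l$ is a function $o(\omega_l)$, we get
\begin{equation}
\label{eq:fourier}
\Pr[o_1,\dots,o_\lambda]=\sum_\chi\chi(\pi)\prod_{l=1}^\lambda\nu_\chi(o_l),\qquad
\nu_\chi(a)=2^{-m-1}\sum_{\omega:\,o(\omega)=a}\chi(\omega).
\end{equation}
The term for $\chi$ has $\ell_1$-norm $\|\nu_\chi\|_1^\lambda$. Each of the outcomes $0$ and $1$ has exactly one preimage, so $|\nu_\chi(0)|=|\nu_\chi(1)|=2^{-m-1}$. For nontrivial $\chi$, we have $\nu_\chi(\bot)=-\nu_\chi(0)-\nu_\chi(1)$, and hence $\|\nu_\chi\|_1\le2^{1-m}$.

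If $m\ge2$, the nontrivial terms in \eqref{eq:fourier} have total norm at most $2^{m+1}2^{(1-m)\lambda}\le8\cdot2^{-\lambda}$. So $(o_l)_l$ is within distance $4\cdot2^{-\lambda}$ of a distribution that depends only on $m$.

If $m=1$, the two characters that involve the writer's bit have $\nu_\chi(0)=-\nu_\chi(1)$, and therefore $\|\nu_\chi\|_1=1/2$. The other two terms form the distribution obtained when the writer's bits are unconstrained. So $(o_l)_l$ is within distance $2^{-\lambda}$ of a distribution that depends only on $t_s$.

\smallskip
\noindent\textbf{All Seats.}~~Up to distance $4K2^{-\lambda}$, the trial can therefore be simulated from $(n_s)_s$ and the values $t_s$ at seats with $n_s\le1$. Given the seat choices, the full vector $(t_s)_s$ is uniform subject to its sum. If no seat is shared, that sum is the output. If a seat is shared, the simulation uses a proper subset of the coordinates, and these are independent uniform bits. In either case the output suffices for the simulation. Summing the errors over the trials completes the proof.\qed

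\subsection{Proof of Theorem~\ref{thm:read}}
It suffices to treat one-bit strings. Put $y=\Lambda_0+\Lambda_1$ and $z=\Lambda_0$. Fix distinct public elements $\alpha_1,\dots,\alpha_n$ of the field with $2^{\lceil\log_2n\rceil}$ elements. Let $\beta_i\in\F_2^J$, with $J=K\lceil\log_2n\rceil$, be the vector $(1,\alpha_i,\dots,\alpha_i^{K-1})$ written in a basis over $\F_2$. By the Vandermonde determinant, any $K$ or fewer of these vectors are linearly independent. The owner can therefore find $\psi\in\F_2^J$ with $\langle\psi,\beta_i\rangle=\mathbf 1[i=i^*]$ for all $i\in W$.

She picks uniform bits $z^{(1)},\dots,z^{(J)}$ with sum $z$. For each $u\in[J]$, the parties run \HP{} with inputs $x_i\beta_{i,u}$ for the real writers, $0$ for the dummies, and $(y\psi_u,z^{(u)})$ for the owner. The $J$ outputs are uniform subject to their sum, which is
\[
y\sum_{i\in W}x_i\langle\psi,\beta_i\rangle+z=yx_{i^*}+z=\Lambda_{x_{i^*}}.
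\]
Messages in \HP{} carry no writer identities, so the claim follows from Theorem~\ref{thm:hp}.\qed

\section{Proofs of Statements in Section~\ref{sec:counting}}
\label{app:counting}
Call a quantity \emph{negligible} if it is at most $P(n,\lambda,1/\epsilon)\,2^{-\lambda}$ for a polynomial $P$ depending only on $H$. The modulus $q$ is also bounded by such a polynomial. We choose $C$ so that the negligible quantities below are at most $\min\{\delta/4,q^{-2}\}$.

\subsection{The Statistic and Its Sensitivity}
The \emph{arcs} of $H$ are the ordered pairs $(a,a')$ of adjacent nodes in which $a$ is the root or an inner node. Let $\calL$ be any set of mailboxes. Call an injective map $\varphi:V(H)\to[n]$ \emph{accepted} if $\varphi(a')\in S_{\varphi(a)}$ for every arc $(a,a')$, and $(\varphi(\rho),h(\varphi(a)))\in\calL$ for every inner $a$. Let $F_\calL(G)$ be the number of accepted maps.

\begin{lemma}
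\label{lem:stat}
(i) If $\calL$ is the set of live mailboxes, exactly $F_\calL(G)$ tests pass.
(ii) For every fixed $h$ and $\calL$, we have $|F_\calL(G)-F_\calL(G')|\le\Delta$ whenever $G$ and $G'$ differ in one edge.
\end{lemma}
\begin{proof}
(i) In a passing test of $v_j$, the row $R_{a,\rho}$ contains $j$ for each inner $a$. Hence the mailbox $(j,c_a)=(j,h(\varphi(a)))$ is live. The arc conditions hold by the definition of passing, so $\varphi$ is accepted. Conversely, an accepted map comes from exactly one test, and this test passes. Its owner is $v_{\varphi(\rho)}$ and its colors are $c_a=h(\varphi(a))$. Its position $p_a$ is that of $\varphi(a)$ in $T_{\varphi(\rho)}$ for inner $a$, and in $T_{\varphi(a^*)}$ for outer $a$.

(ii) Only the lists of the two endpoints change. Each such list $L_i$ undergoes at most one insertion and one deletion. Each of these operations removes at most one element from $S_i$. So there are at most four pairs $(i,i')$ with $i'\in S_i$ in $G$ but not in $G'$.

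A map that is accepted in $G$ but not in $G'$ sends some arc $(a,a')$ to one of these pairs. There are at most $k^2$ arcs. Every node of $H$ is reachable from $a$ along arcs, by way of the root. We can therefore order the other $k-2$ nodes so that each is the head of an arc from $a$, $a'$, or an earlier node. As $|S_u|\le d$ for every $u$, each then has at most $d$ possible images. This gives at most $4k^2d^{k-2}$ maps. The same bound holds with $G$ and $G'$ exchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}
Fix $h$ and any graph $G$. Condition on $Y$ and on the vector $\hat\ell$ of noisy loads, which determines the live set $\calL$. We simulate the view in three steps.

First, condition further on all masks and labels. A dead mailbox has $\hat\ell_{j,c}+1\le n+K+1$ parties, and all its cells show $K$. By Lemma~\ref{lem:cell}, its cells can be simulated from $\hat\ell_{j,c}$. A live mailbox has $|W_{j,c}|\le\hat\ell_{j,c}\le K$, and all its targets lie in $W_{j,c}\cup\{0\}$. By Theorem~\ref{thm:read}, each of its reads can be simulated from the label that it delivers. By Lemma~\ref{lem:sum}, Step~4 can be simulated from $o_*=Y-\sum_{j,t}r_{j,t}$. Up to negligible error, the view is thus simulated from $\hat\ell$, $o_*$, and, for each test, the labels of the actual input to $\Phi$.

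Second, average over the garblings. They are independent of each other and of the inputs to $\Phi$. By Lemma~\ref{lem:garble}, the labels for test $t$ of $v_j$ can be simulated from its output $o_{j,t}=r_{j,t}+\mathbf 1[t\text{ passes}]$.

Third, average over the masks. The values $o_{j,t}$ are then independent and uniform in $\Z_q$. By Lemma~\ref{lem:stat}(i), $o_*=F_\calL(G)+Y-\sum_{j,t}o_{j,t}$ in $\Z_q$.

Hence the view is within negligible distance of a post-processing of $(\hat\ell,F_\calL(G)+Y)$, and the post-processing does not depend on $G$. Omitting the clipping in Step~1 changes the distribution of this pair by at most $2nd\,e^{-\lambda}$. Without clipping, $\hat\ell$ provides $(\epsilon/2,0)$-edge DP, because an edge changes two loads by one each. For every fixed $\hat\ell$, the second component provides $(\epsilon/2,0)$-edge DP by Lemma~\ref{lem:stat}(ii).

By composition, the view is within a negligible distance $\eta$ of the output of an $(\epsilon,0)$-edge DP algorithm on every graph. It therefore provides $(\epsilon,(1+e^\epsilon)\eta)$-edge DP, and $(1+e^\epsilon)\eta\le\delta$.\qed

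\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Error.}~~Let $G\in\calG_d$. By $\lambda$-wise independence,
\[
\Pr[|W_{j,c}|\ge\lambda]\le\binom d\lambda d^{-\lambda}\le\frac1{\lambda!}\le2^{1-\lambda}.
\]
So, except with negligible probability, all loads are below $\lambda$, all reads are decoded correctly, and $|Y|\le2\Delta\lambda/\epsilon$. On this event every mailbox is live and $S_i=N_i$ for all $i$. Every edge of $H$ is an arc in at least one direction, so the accepted maps are exactly the injective homomorphisms from $H$ to $G$. Thus $F_\calL(G)=|\Aut(H)|f^H(G)\le n^k$. By the choice of $q$ there is no wraparound, and the error is $Y/|\Aut(H)|$. Outside this event, the error is at most $q$ in absolute value. Therefore the MSE is at most
\[
\E[Y^2]+1\le8\Delta^2/\epsilon^2+1=O(d^{2k-4}/\epsilon^2).
\]

\noindent\textbf{Cost.}~~Each user has $(dK)^{k-1}$ tests. Each test needs $\tO(1)$ reads of $\tO(1)$-bit labels, and every tag has $\tO(1)$ bits. A test reads mailbox $(j,c)$ only if $c_a=c$ for some inner $a$, so at most $kK^{k-1}d^{k-2}$ tests read it. A user writes to at most $d$ mailboxes. She owns $d$ mailboxes and simulates at most $K$ dummies in each. Her communication and time are therefore $\tO(d^{k-1})$. The collector groups the messages by tag and spends time $\tO(1)$ per test.\qed

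\subsection{Proof of Proposition~\ref{prop:central}}
Let $G$ be a clique on $d+1$ nodes together with isolated nodes. Obtain $G'$ by deleting a matching of $t=\lfloor1/\epsilon\rfloor$ edges. Every $k$-subset of the clique that contains a deleted edge spans a copy of $H$ in $G$ that uses this edge. Hence
\[
\Gamma:=f^H(G)-f^H(G')\ge\frac tk\binom{d-1}{k-2}=\Omega(d^{k-2}/\epsilon).
\]
Suppose that the MSE is at most $\Gamma^2/40$ on both graphs. By Markov's inequality, the estimate exceeds the midpoint of the two counts with probability at least $0.9$ on $G$ and at most $0.1$ on $G'$. Group privacy gives $0.9\le0.1e+et\delta\le0.15e$, a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:sample}}
Let $\theta=\lfloor b/d\rfloor$, and let $a,a'$ be the inner nodes of the triangle. Run only the tests with $h(j)+c_a+c_{a'}\in\{0,\dots,\theta-1\}$ in $\Z_d$, and multiply the estimate by $d/\theta$. Each mailbox is now read by at most $2K^2\theta$ tests, so the cost is $\tO(d\theta)$. The accepted maps are restricted to a family that depends only on $h$. Lemma~\ref{lem:stat} and the privacy proof are therefore unchanged.

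Let $X$ count the triangles whose colors sum to an element of $\{0,\dots,\theta-1\}$. Each triangle is counted with probability $\theta/d$. These events are pairwise independent, because $h$ is 6-wise independent and each of two distinct triangles has a node outside the other. Hence $dX/\theta$ has mean $f^\triangle(G)$ and variance at most $(d/\theta)f^\triangle(G)\le nd^3/\theta$. As in Theorem~\ref{thm:main}, the mean squared difference between the unscaled estimate and $X$ is $O(d^2/\epsilon^2)$. The MSE is thus $O(nd^3/\theta+d^4/(\theta\epsilon)^2)=O(nd^4/(b\epsilon^2))$.\qed

\section{Proofs of Statements in Section~\ref{sec:few}}
\label{app:few}

\subsection{Proof of Theorem~\ref{thm:sketch}}
\noindent\textbf{Privacy.}~~Fix the hash functions, and put $\epsilon_0=\epsilon/24$ and $\delta_0=\delta/(12e)$. The view is a histogram in which each coordinate receives an independent Poisson variable $Z$ with mean $\mu$. We have $\Pr[Z+1=t]/\Pr[Z=t]=t/\mu$. For large $C$, a Chernoff bound places both $Z$ and $Z+1$ in $[e^{-\epsilon_0}\mu,e^{\epsilon_0}\mu]$ except with probability $\delta_0$. So the views with and without one extra message satisfy the $(\epsilon_0,\delta_0)$-DP inequality in both directions.

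Call each edge or pair that a user considers in Step~1 an \emph{item}. An item independently emits one message with some probability $\gamma$, where $\gamma\le1$ for edges and $\gamma\le2/d$ for pairs. Let $P$ and $P'$ be the distributions of the view without and with a given item. For every event $S$,
\begin{align*}
P'(S)&\le(1-\gamma+\gamma e^{\epsilon_0})P(S)+\gamma\delta_0\le e^{2\gamma\epsilon_0}P(S)+\gamma\delta_0,\\
P'(S)&\ge(1-\gamma+\gamma e^{-\epsilon_0})P(S)-\gamma e^{-\epsilon_0}\delta_0\ge e^{-\gamma\epsilon_0}(P(S)-\gamma\delta_0).
\end{align*}
Changing an edge changes two lists $L_i$, each in at most two elements. This adds or removes at most $4$ edge items and $4d$ pair items, whose values of $\gamma$ sum to at most $12$. Chaining the inequalities gives $(24\epsilon_0,12e^{24\epsilon_0}\delta_0)$-edge DP, which implies the claim.

\smallskip
\noindent\textbf{Cost.}~~In expectation, a user sends at most $b$ messages for edges, $\binom d2\cdot\frac2d\cdot\frac bd\le b$ for pairs, and $4M\mu/n\le8b$ for noise.

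\smallskip
\noindent\textbf{Mean.}~~Let $G\in\calG_d$. Let $x_e$ and $y_e$ be the numbers of messages that Step~1 sends for $e$ to sketches 1 and 2. Without noise,
\[
X=\langle x,y\rangle+\sum_{e<e'}\sigma_e\sigma_{e'}\mathbf 1[g(e)=g(e')](x_ey_{e'}+x_{e'}y_e).
\]
The noise adds to each $U_{u,m}$ an independent variable with mean $0$ and variance $2\mu$. By the 4-wise independence of the signs, $\E[X\mid x,y]=\langle x,y\rangle$ and
\begin{equation}
\label{eq:sketchvar}
\V[X\mid x,y]\le\frac2M\|x\|_2^2\|y\|_2^2+2\mu(\|x\|_2^2+\|y\|_2^2)+4M\mu^2.
\end{equation}
For triangles, $\E[x_ey_e]=b\,a_ew_e/d^2$. For 4-cycles, $\E[x_ey_e]=b\,w_e(w_e-1)/d^3$. By \eqref{eq:wedge}, both estimates are unbiased.

\smallskip
\noindent\textbf{Variance.}~~Let $z_e=x_e+y_e$. Given $\xi_e=1$, this is a sum of independent Bernoulli variables with mean at most $m_e=a_e+2w_e/d\le3$. Its $r$-th factorial moment is at most $m_e^r$, so its fourth moment is $O(m_e)$. Since $\sum_em_e\le2nd$, we obtain
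\[
\sum_e\E[z_e^2]\le\sum_e\E[z_e^4]=O(nb).
\]
The pairs $(x_e,y_e)$ are pairwise independent. Hence $\V[\langle x,y\rangle]=O(nb)$ and $\E\|z\|_2^4=O(n^2b^2)$. By \eqref{eq:sketchvar} and the law of total variance,
\[
\V[X]=O(n^2b^2/M+\mu nb+M\mu^2)=O(\mu nb).
\]
Multiplying by $(d^2/(3b))^2$ or $(d^3/(4b))^2$ gives the two bounds.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mathcal E$ be the worst-case MSE. Put $r=\lceil\sqrt{8bd}\,\rceil$, $g=\lfloor d/(4r)\rfloor$, $D=rg$, and $B=\lfloor n/(4D)\rfloor$. For small $c_0$, we have $g\ge1$, $d/8\le D\le d/4$, and $B=\Omega(n/d)$.

\smallskip
\noindent\textbf{Graphs.}~~We use $B$ disjoint blocks and leave all other nodes isolated. Each block has $r$ left groups and $r$ right groups, each of $g$ nodes. For a left group $\alpha$ and a right group $\beta$ in the same block, draw a uniform bit $X_{\alpha\beta}$, and join the two groups completely if $X_{\alpha\beta}=1$. There are $m=Br^2$ such bits. Each group $\alpha$ also has a \emph{switch} $\sigma_\alpha\in\{0,1\}$.

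For triangles, add $D$ hubs to each block and join them to all its groups with switch $1$. The triangle count is
\[
Q(X,\sigma)=\kappa\sum_{\alpha,\beta}X_{\alpha\beta}\sigma_\alpha\sigma_\beta,\qquad\kappa=Dg^2.
\]
For 4-cycles, add $D$ left hubs and $D$ right hubs to each block. Join each group with switch $1$ to the hubs on its own side. Consider two graphs: one with all edges between the left and right hubs of each block, and one with none. The difference of their counts is the number of 4-cycles that use an edge between hubs. The number of these cycles that use no edge between groups depends only on $\sigma$. Every other such cycle consists of a left node, a right node, a right hub, and a left hub, in this order. Their number is $Q(X,\sigma)$ with $\kappa=D^2g^2$. In all of these graphs, the degrees are at most $2D\le d$.

\smallskip
\noindent\textbf{A Short Summary of $X$.}~~The input of a node in a group depends only on $X$ and that group's switch. Run each such node on both values of the switch, with the same public coins. Let $\Pi$ consist of the public coins and the resulting $4DB$ strings. A string of expected length at most $b$ has entropy at most $2b+1\le3b$ bits. Since the public coins are independent of $X$,
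\begin{equation}
\label{eq:info}
I(X;\Pi)\le12bDB\le3bdB\le m/2.
\end{equation}
From $\Pi$ we can reproduce a run of the protocol for any $\sigma$. We select the matching strings and simulate the hubs and isolated nodes, whose inputs do not depend on $X$. For 4-cycles, we do this for both graphs, take the difference, and subtract the term that depends only on $\sigma$. Averaging over the remaining coins gives a function $\hat Q(\Pi,\sigma)$ with $\E[(\hat Q(\Pi,\sigma)-Q(X,\sigma))^2]\le4\mathcal E$ for every $\sigma$.

\smallskip
\noindent\textbf{Recovering $X$.}~~Let $\sigma$ be uniform and independent of $(X,\Pi)$. The functions $(2\sigma_\alpha-1)(2\sigma_\beta-1)$ are orthonormal. The corresponding coefficient of $Q$ is $\kappa X_{\alpha\beta}/4$, and that of $\hat Q$ is a function of $\Pi$. By Bessel's inequality,
\[
4\mathcal E\ge\frac{\kappa^2}{16}\sum_{\alpha,\beta}\E\,\V[X_{\alpha\beta}\mid\Pi].
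\]
A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$. Writing $\mathsf H$ for entropy, Jensen's inequality gives $\E\,\V[X_{\alpha\beta}\mid\Pi]\ge\mathsf H(X_{\alpha\beta}\mid\Pi)^2/4$. By \eqref{eq:info} and subadditivity, these $m$ conditional entropies sum to at least $m/2$. By the Cauchy--Schwarz inequality, their squares sum to at least $m/4$. Therefore $\mathcal E\ge\kappa^2m/1024$.

For triangles, $\kappa^2m=BD^6/r^2=\Omega(nd^4/b)$. For 4-cycles, this quantity is larger by a factor $D^2$, which gives $\Omega(nd^6/b)$.\qed

\end{document}
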